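\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs, enumitem, hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\operatorname{pr}}

\title{The limits of vectorisation in black-box monotonic optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{polyblock outer-approximation algorithm (POA)} is the standard global method for monotonic optimisation, and it has recently been proposed to scale it by projecting many vertices at once.
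We prove that, in high dimension, no black-box method can guarantee a substantial parallel speed-up over POA.
For every constant $c$, we construct $n$-dimensional problems on which sequential POA builds a vertex tree of depth $O(n)$ with at most $N=2^{\Theta(n)}$ nodes, while every randomised solver making $N^c$ queries per round needs $\Omega(N/n)$ rounds on one of them.
For every $\gamma<1/2$, there are also problems with $N$ polynomial in $n$ on which batches of $2^{n^\gamma}$ queries still require $N^{\theta}$ rounds, where $\theta>0$ tends to $1$ as $\gamma\to0$.
These bounds already apply to certifying a given optimum, and for that task the exponent $1/2$ is sharp.
Once POA's relaxation parameter $\delta$ is doubled, its final bound can be certified in $O(n\log(1/\delta))$ rounds of $(nN/\delta)^{O(\sqrt n)}$ queries.
In fixed dimension, the same task admits linear speed-up up to polylogarithmic factors.
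Parallel cost is measured throughout in oracle queries, with other computation unrestricted.
\end{abstract}

\section{Introduction}
A monotonic optimisation problem asks for the maximum of an increasing function under constraints which are themselves monotone.
Such problems can be solved globally from function values and feasibility tests alone, but the number of steps grows quickly with the dimension.
It is therefore natural to ask how many of these steps can be taken at the same time.

\paragraph{Polyblock methods}
The polyblock outer-approximation algorithm (POA) of Tuy \cite{tuy,tuy2} encloses the feasible set in a union of boxes.
It repeatedly projects the best vertex of this enclosure onto the feasible boundary and removes the cone above the projection.
Rashwan \cite{rashwan} recently introduced balanced projections and a relaxation which ensures termination, and organised the generated vertices into a tree of bounded depth.
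That paper also proposes a vectorised variant which projects $k$ vertices per iteration, reports gains for $k=8$, and suggests much larger batches on GPUs as the next step for higher dimensions.
Its iteration bound does not improve with $k$, however, which leaves open what batching can achieve.

\paragraph{Parallel search}
If the nodes of a search tree can be expanded independently, then $k$ processors explore $N$ nodes of depth at most $D$ in $O(N/k+D)$ steps; see Karp and Zhang \cite{karpzhang} for the corresponding theory of branch-and-bound.
As noted in \cite{rashwan}, the nodes of POA are not independent, since their cones overlap.
Known obstacles to parallel tree search include anomalies of particular node orders \cite{laisahni} and the depth of the proofs produced by clause learning \cite{katsirelos}.
Neither excludes a different parallel algorithm.
Round lower bounds against all algorithms are known for independence systems \cite{kuw}, convex optimisation \cite{nemirovski}, submodular maximisation \cite{balkanski} and local search \cite{branzei}.
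We know of no such bound, and no speed-up guarantee, measured against the work done by POA.

\paragraph{Contributions}
We show that the overlap between cones can make POA inherently sequential, even though its tree is shallow.
Table~\ref{tab:results} summarises the results.
The lower bounds hold for every randomised solver, whether or not it uses polyblocks, even if it knows the objective and obtains exact projections at unit cost.
They need only coarse tolerances, namely $\epsilon=1/2$ and $\delta=\Theta(1/n)$ on the unit cube.
The first row says that polynomially many processors may shorten a run of exponential length by no more than a factor $O(n)$.

\begin{table}[h]
\centering
\caption{Rounds needed in dimension $n$ when sequential POA generates at most $N$ nodes, or takes at most $T$ iterations. The lower bounds are worst-case. The upper bounds are for certifying POA's final bound with relaxation $2\delta$.}
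\label{tab:results}
\small
\begin{tabular}{lll}\toprule
Queries per round & Rounds & \\ \midrule
$N^c$, for any fixed $c$ & $\Omega(N/n)$, with $N=2^{\Theta(n)}$ & Theorem~\ref{thm:poly}\\[2pt]
$2^{\sqrt n/4}$ & $\Omega(T/n)$, for $T$ from $\Theta(n^2)$ to $2^{\Theta(\sqrt n)}$ & Theorem~\ref{thm:iter}\\[2pt]
$2^{n^\gamma}$, $0<\gamma<1/2$ & $N^\theta$ for any $\theta<\frac{\sqrt{1-\gamma}-\sqrt\gamma}{\sqrt{1-\gamma}+\sqrt\gamma}$, with $N=n^{O(1)}$ & Theorem~\ref{thm:subexp}\\ \midrule
$(nN/\delta)^{O(\sqrt n)}$ & $O(n\log(1/\delta))$ & Theorem~\ref{thm:upper}\\[2pt]
$N\log^{O(1)}(1/\delta)$, $n$ fixed & $O(\log(1/\delta))$ & Theorem~\ref{thm:upper}\\ \bottomrule
\end{tabular}
\end{table}

The main step is to show that POA can be programmed through its feasible set (Section~\ref{sec:programming}).
Overlapping cuts pass messages between branches of its tree, and these messages lead it to cuts which are otherwise hard to find.
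Section~\ref{sec:lower} constructs such hidden cuts, and Section~\ref{sec:upper} proves the upper bounds.

Several ingredients are borrowed.
Making a classical algorithm compute through its input is in the spirit of \cite{disser}.
The messages form a pointer-chasing problem \cite{nisan}, are concealed by the slice-function device of \cite{berkowitz}, and are analysed by the round-by-round comparison used in \cite{kuw,nemirovski}.

\section{Preliminaries}\label{sec:prelim}
This section specifies the sequential algorithm and the parallel model against which it is compared.

\paragraph{Notation}
Inequalities between vectors hold in every component.
We write $P(x):=\{y:y\le x\}$, and call $(z,\infty):=\{y:y>z\}$ the cone with \emph{apex} $z$.
The all-ones vector is $\one$, and $\one_Y$ is the indicator vector of a set $Y$ of coordinates.
We put $[n]:=\{1,\dots,n\}$ and take logarithms to base two.

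\paragraph{Monotonic optimisation problems}
The task is to maximise an increasing function $f$ over $\G\cap\Hc\cap[a,b]$.
Here $\G\ni a$ is closed and \emph{normal}, meaning that $x\in\G$ implies $P(x)\subset\G$, while $\Hc\ni b$ is closed with normal complement.
Following \cite{rashwan}, let
$$\G_\delta:=\{x:x+\delta\one\in\G\},\qquad \F_\delta:=\G_\delta\cap\Hc\cap[a,b].$$
A \emph{solution} with tolerances $(\epsilon,\delta)$ is a point $x^\star\in\F_0$ such that $f(x^\star)+\epsilon>f(x)$ for all $x\in\F_\delta$.
If $\F_\delta$ is empty, reporting this is also accepted.

\paragraph{The sequential algorithm}
By POA we mean Algorithm~2 of \cite{rashwan}, with exact projections and arbitrary tie-breaking.
It starts with the set of \emph{active} vertices $V=\{b\}$ and incumbent value $\hat f=-\infty$, and repeats the following until $V$ is empty.
\begin{enumerate}
\item Select $x\in V$ maximising $f$. Let $z=x-\lambda\one$, where $\lambda\ge0$ is least such that $z\in\G_\delta$. We call $\lambda$ the \emph{length} of the cut.
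\item If $\min(z+\delta\one,b)$ is feasible and has value above $\hat f$, make it the incumbent.
\item Replace every $s\in V$ which is \emph{hit} by the cut, meaning $s>z+\delta\one$, with its $n$ children. The $i$-th child is $s$ with its $i$-th entry changed to $z_i$.
\item Discard each child which lies outside $\Hc\cap[a,b]$, or below a previously active vertex other than its parent. Discard all vertices with value below $\hat f+\epsilon$.
\end{enumerate}
The vertices which are ever active form the \emph{vertex tree}.
Its number of nodes is at least the number of iterations.

\paragraph{Parallel solvers}
A \emph{query} evaluates $f$, tests membership in $\G$ or $\Hc$, or asks for the last point of $\G$ on a given increasing line segment.
A \emph{solver with batch size $k$} is a randomised algorithm which makes up to $k$ queries per round, chosen using the answers from earlier rounds.
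On every problem it must return a solution with probability at least $2/3$.
When $f$ and $\Hc$ are known, an iteration which projects $k$ vertices is a single round, whatever the selection rule and anchors.

In Sections~\ref{sec:programming} and~\ref{sec:lower}, POA is run with any fixed $\epsilon\in(0,1/2]$ and $\delta\in[0,1/(800n)]$.
The competing solver is allowed looser tolerances.

\begin{definition}
Consider a finite family of problems on $[0,1]^n$ with $\Hc=\R^n$ and a common objective $f$ taking values in $[0,1]$.
The family is \emph{$(k,R)$-sequential} if every solver with batch size $k$ and tolerances $(1/2,\,1/(400n))$, even one which knows $f$, uses more than $R$ rounds with probability at least $1/6$ on some member.
\end{definition}

\section{Programming the polyblock algorithm}\label{sec:programming}
We first isolate a combinatorial object, which we call a lock: a short proof which is hard to discover by queries.
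We then build problems whose solution requires opening the lock, and on which POA is handed the proof after following a long chain of messages.

\subsection{Locks}
A \emph{literal} assigns the value $0$ or $1$ to one of $d$ Boolean variables.
A set of literals is \emph{inconsistent} if it contains both literals of some variable.
We identify an assignment with its $d$ literals, and a node of a decision tree with the literals on the path to it.
Decision trees never read a variable twice on one path.

\begin{definition}
A \emph{lock of size $S$} consists of a fixed set $U$ of assignments, a random $v\in U$, and a random family $\K$ of sets of literals.
The family $\K$ is closed under supersets, contains all inconsistent sets, and always includes a \emph{cover}: at most $S$ sets such that each assignment in $U$ contains one of them.

The lock is \emph{tree-like} if $U$ contains all assignments and the cover can always be taken to be the leaves of a decision tree.
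It is \emph{$(k,R)$-secure} if every deterministic algorithm making $R$ rounds of $k$ queries ``is $X\in\K$?'' has probability at most $1/12$ of querying some $X\in\K$ with $X\subset v$.
\end{definition}

By averaging, security extends to randomised algorithms.
For the rest of this section, fix positive integers satisfying
\begin{equation}\label{eq:params}
n\ge400,\qquad d\le n/4,\qquad \log\big(nk(R+S)\big)\le n/50,
\end{equation}
and a $(k',R)$-secure lock of size $S$ on $d$ variables, where $k':=300n^2k$.
Let $M=2^h$ be the least power of two with $M\ge R+8S$, and let $\ell:=\lceil\log(12k'RMn)\rceil$.

We add a dummy variable, which is unrestricted in $U$ and equals $0$ in $v$.
Let $C^\circ$ be the set of its two literals.
A set now belongs to $\K$ if it contains $C^\circ$ or an old member of $\K$; this does not affect security.

Next we form a list of at most $4S$ members of $\K$.
For a general lock, it is a cover.
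For a tree-like lock, take the tree which reads the dummy variable and then runs the given tree, and list its nodes with parents before children.
A leaf $X$ contributes the set $X$.
An internal node $X$ contributes $X$ together with both literals of the variable read there.
Finally, define $C_j\in\K$ for odd $j\le M$ by placing the list at the first odd indices above $R$, and setting $C_j=C^\circ$ at all other odd indices.

\subsection{The intended run}
We work on the cube with $a=-200n\one$ and $b=0$, so that $\delta\le1/4$ for POA and the solver's relaxation is $1/2$.
The run begins with a set-up phase, which creates a \emph{hub} $s^0$ and \emph{relays} $s^1,\dots,s^M$.
The relays are then processed in order.
Relay $j$ uses a secret key to obtain the next key, and its cuts write that key into relay $j+1$.
For odd $j$, it also cuts the hub with the set $C_j$.

\paragraph{Coordinates}
There are two flags $\varphi,\psi$ and $2h$ address coordinates $(p,e)\in[h]\times\{0,1\}$.
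There are also \emph{data} coordinates, ordered as follows: a block $K_1$ of size $2\ell$, the $2d+2$ literals, a \emph{trigger} $*$, and a block $K_0$ of size $2\ell$.
The remaining coordinates are \emph{spare}.
At least one is spare, since \eqref{eq:params} gives
$$2h+4\ell+6\le14\log\big(nk(R+S)\big)+82\le n/2.$$

Let $\sigma:=3n$, and let $W(c)$ be the set of the $n$ multiples of $3$ in $(c\sigma,(c+1)\sigma]$.
Choose $\Lambda_0>\dots>\Lambda_{h+1}$ in $W(30)$, distinct $\zeta_{p,e}\in W(25)$, and distinct $\Lambda'_p\in W(20)$.
Give the data coordinates levels $\omega_i\in W(7)$ which strictly decrease in the above order.
For each literal $i$, put $o_i:=3-\omega_i-\omega_*$.

\paragraph{Start points}
Let $A_1,\dots,A_M$ be a Gray code for $\{0,1\}^h$, so that $A_j$ and $A_{j+1}$ differ in a single position $p_j$.
We set $p_M:=0$.
The \emph{start points} $s^0,\dots,s^M$ have the following entries:
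\begin{center}\small
\begin{tabular}{lll}\toprule
Coordinate & Relay $s^j$ & Hub $s^0$\\ \midrule
$\varphi$ & $-\Lambda_0$ & $0$\\
$\psi$ & $-\Lambda_{h+1}$ & $-\Lambda_0$\\
$(p,e)$ with $e=A_j(p)$ & $-\Lambda_p$ & $-\zeta_{p,e}$\\
$(p,e)$ with $e\ne A_j(p)$ and $p=p_j$ & $-25\sigma$ & $-\zeta_{p,e}$\\
$(p,e)$ with $e\ne A_j(p)$ and $p\ne p_j$ & $-\Lambda'_p$ & $-\zeta_{p,e}$\\
Literal $i$ & $0$ & $o_i$\\
Any other & $0$ & $0$\\ \bottomrule
\end{tabular}
\end{center}
The non-zero entries of each start point are distinct multiples of $3$ below $-8\sigma$.

\begin{lemma}\label{lem:start}
The start points have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $-\mu$ is a non-zero entry of $s^j$, then for every $j'$ there is a coordinate $i$ with $s^{j'}_i\le-\mu\le s^j_i$.
\item Let $j\ge1$. On the non-data coordinates, $s^0\ge s^j-6\sigma\one$. If $j<M$, the same holds with $s^{j+1}$ in place of $s^0$, and $s^{j+1}_i<s^j_i-5\sigma$ for some address coordinate $i$.
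\item If $j,j'\ge1$ and $j'\notin\{j,j+1\}$, then $s^{j'}_i<s^j_i-9\sigma$ for some address coordinate $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $j'=j$ is trivial, so let $j'\ne j$.
If $j=0$, take $i=\varphi$.
If $j'=0$, take $i=\psi$ when $\mu\in W(30)$, and otherwise take the coordinate at which $s^j$ equals $-\mu$.
Now suppose both are relays.
If $\mu=\Lambda_p$ with $p\in[h]$, take $i=(p,A_{j'}(p))$.
If $\mu=25\sigma$, take $i=(p,A_{j'}(p))$ for any position $p$ at which $A_j$ and $A_{j'}$ differ.
In the remaining cases, take the coordinate at which $s^j$ equals $-\mu$.

(ii) The first two claims can be read from the table. For the last, take $i=(p_j,A_{j+1}(p_j))$.

(iii) The addresses $A_j$ and $A_{j'}$ differ in some position $p\ne p_j$. Take $i=(p,A_{j'}(p))$.
\end{proof}

Let $s^j(\mu)$ be obtained from $s^j$ by keeping the entries strictly below $-\mu$ and changing the others to zero.
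When $-\mu$ is a non-zero entry of $s^j$, we call $s^j(\mu)$ a \emph{set-up vertex of length $\mu$}.
For any set-up vertex $u$ of length $\mu$ and any $j'$, Lemma~\ref{lem:start}(i) gives
\begin{equation}\label{eq:block}
x\le s^{j'}(\mu-1)\quad\Longrightarrow\quad u_i=0\ \text{ and }\ x_i\le-\mu\ \text{ for some } i.
\end{equation}

\paragraph{Relay steps}
Put $\kappa_1:=\emptyset$.
For $j\in[M]$, let the \emph{key} $\kappa_{j+1}$ be a uniformly random $\ell$-subset of $K_{j\bmod2}$.
The keys are independent of each other and of the lock.

If $j$ is odd, the \emph{outputs} of relay $j$ are the data coordinates outside $K_0$, and its \emph{message} is $B_j:=\kappa_{j+1}\cup C_j\cup\{*\}$.
If $j$ is even, its outputs are $K_0$ and $B_j:=\kappa_{j+1}$.
To \emph{write} an output $i$ of relay $j$ is to lower that entry from $0$ to $-\omega_i+\one_{B_j}(i)$.

Relay $j$ begins at $s^j$ with all outputs of relay $j-1$ written, or at $s^1$ if $j=1$.
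It then takes one \emph{step} for each of its own outputs $i$, in order.
This step has \emph{target} $i$ and length $\omega_i-\one_{B_j}(i)$, and it writes $i$.
A \emph{final step} of length $2$ follows.
The \emph{vertex} $x$ of a step is the point from which it starts.
Its \emph{template} $\bar x$ is obtained by changing every written entry $x_i$ to $-\omega_i$.
Templates depend on neither the keys nor $\K$.

\subsection{The objective and the feasible set}
Let $g^j$ be the template of the final step of relay $j$.
For a set $Y$ of literals, let $s^0[Y]$ be $s^0$ with each literal entry changed to $o_i-1+\one_Y(i)$.
The points $g^j$, together with the points $s^0[u]$ for $u\in U$, are the \emph{generators}.

Give priority $M+1+\mu$ to each set-up vertex of length $\mu$, priority $M+2-j$ to $g^j$, and priority $1$ to each $s^0[u]$.
Let $\pr(x)$ be the largest priority of such a point lying below $x+\frac12\one$, or zero if there is none.
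The objective is the increasing function
$$f(x):=\frac{\pr(x)}{1+\pr(x)}.$$
It is not random.
It is at least $1/2$ when $x+\frac12\one$ lies above a generator, and it vanishes otherwise.

The feasible set is defined by a set $\mathcal Z$ of apexes of five types, where $\bar x$ is the template of the step concerned:
\begin{enumerate}[label=(Z\arabic*)]
\item $u-\mu\one$, for each set-up vertex $u$ of length $\mu$;
\item $\bar x-2\cdot\one$ for each final step, and $\bar x-(\omega_i-1)\one$ for each step with target $i\ne*$;
\item $\bar x+\one_Y-\omega_i\one$, for each step of a relay $j\ge2$ with target $i\ne*$, and each $(\ell+1)$-subset $Y$ of $K_{(j-1)\bmod2}$;
\item $\bar x+\one_{\kappa_j}-\omega_i\one$, for each step of a relay $j$ with target $i\notin B_j$;
\item $\bar x+\one_X-(\omega_*-1)\one$, for each step with target $*$ and each $X\in\K$.
\end{enumerate}
Type (Z4) stores the messages, type (Z3) hides them from anyone without the key, and type (Z5) encodes the lock.
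We take $\Hc=\R^n$ and
$$\G^\circ:=\R^n\setminus\bigcup\nolimits_{z\in\mathcal Z}(z,\infty),\qquad \G:=\G^\circ+\delta\one,$$
so that $\G_\delta=\G^\circ$.
These sets are closed and normal.
They contain $a+\one$, since every apex is an integer point of $[-186n,0]^n$.

\begin{lemma}\label{lem:cuts}
For every outcome of the keys and the lock, the following hold.
\begin{enumerate}[label=(\roman*)]
\item At each set-up vertex, and at the vertex of each step, the cut made by POA has the prescribed length.
\item An apex of type (Z5) with set $X$ lies strictly below $s^0[Y]$ if and only if $X\subset Y$. The same holds, with $X=C_j$, for the cut made at the trigger step of relay $j$. No other apex in $\mathcal Z$, and no apex of the cut at another step, lies strictly below $s^0$.
\item The objective vanishes on $\G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The point $x-\lambda\one$ lies in $\G^\circ$ exactly when $\lambda\ge\min_i(x_i-z_i)$ for all $z\in\mathcal Z$.
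Call this minimum the \emph{contribution} of $z$ at $x$.
We must show that the largest contribution equals the prescribed length $\lambda$.
A contribution of at least $\lambda$ comes from (Z1) at a set-up vertex, from (Z5) with $X=C_j$ at a trigger step, from (Z4) at a step whose target is outside $B_j$, and from (Z2) at all other steps.

For the upper bound, write an apex as $u-\mu\one$, in the form displayed in its definition.
Its contribution is $\mu+\min_i(x_i-u_i)$, which is at most $\mu$ because of the spare coordinate.
We may therefore assume that $\mu>\lambda\ge2$.
An apex of type (Z1) then contributes at most zero, by \eqref{eq:block}.
All other apexes have $\mu\le8\sigma$, which settles the case of set-up vertices.

It remains to consider the vertex $x$ of a step of relay $j$, and an apex belonging to a step of relay $j'$ with target $i$.
Here $u_i=0$ and $\mu\le\omega_i$.
\begin{itemize}
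\item If $j\notin\{j',j'+1\}$, the contribution is negative by Lemma~\ref{lem:start}(iii).
\item If $j=j'+1$, or if $j=j'$ and the apex belongs to an earlier step, then $x_i\le1-\omega_i$. The contribution is at most $1$.
\item An apex of a later step of relay $j$ has $\mu<\lambda$, since levels differ by at least $3$.
\item An apex of the same step has $\mu>\lambda$ only if it is of type (Z3) and $\lambda=\mu-1$. Then $x-u$ equals $-1$ at a coordinate of $Y\setminus\kappa_j$, so the contribution is at most $\lambda$.
\end{itemize}

(ii) A trigger step has length greater than $7\sigma$.
By Lemma~\ref{lem:start}(ii), its apexes lie strictly below $s^0$ in every non-literal coordinate.
Their entry at a literal $i$ is $o_i-2+\one_X(i)$, which gives the stated criterion.

For the last claim, type (Z1) is covered by \eqref{eq:block}.
At a step of an odd relay before its trigger, the last literal $i$ is unwritten, so each apex in question has $z_i\ge-8\sigma>o_i$.
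At every other non-trigger step, all lengths involved are at most $\omega_*-3$.
Hence $z_i\ge-\omega_i-\omega_*+3=o_i$ for each literal $i$.

(iii) Each generator lies strictly above an apex: use (Z2) for $g^j$, and (Z5) with $X=u$ for $s^0[u]$, noting that $u\in\K$.
By integrality, $f(x)>0$ therefore implies $x\ge z+\frac12\one$ for some $z\in\mathcal Z$.
Since $\delta\le1/4$, this gives $x\notin\G$.
\end{proof}

\subsection{The run of POA}
The root $b$ is a set-up vertex of length $\Lambda_0$, and its candidate is feasible.
By Lemma~\ref{lem:cuts}(iii), we thus have $\hat f=0$ from the first iteration onwards.
All vertices and apexes below are integer points.
A vertex is therefore hit exactly when it lies strictly above the apex, and it survives the objective test exactly when it lies above a generator.

An active vertex lying above a given point is called an \emph{owner} of that point.
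If a point has only one owner, then no child lying above it can be discarded as dominated.

\begin{lemma}\label{lem:setup}
POA selects only set-up vertices until it reaches $V=\{s^0,\dots,s^M\}$.
At that time $s^j$ is the only owner of $g^j$, and $s^0$ is the only owner of each generator $s^0[u]$.
\end{lemma}
\begin{proof}
Consider a point each of whose entries is either zero or a multiple of $3$ below $-8\sigma$.
It lies above $g^j$ if and only if it lies above $s^j$, and above $s^0[u]$ if and only if it lies above $s^0$.
All children arising in this proof have that form, so it suffices to follow the owners of the start points.

We go through the set-up lengths $\mu$ in decreasing order, maintaining the following invariant.
Every active vertex owns a start point, and every $s^j$ has exactly one owner, which is $s^j(\mu)$ or $s^j(\mu-1)$.
This holds initially with $\mu=\Lambda_0$.
Once each $s^j$ is owned by $s^j(\mu-1)$, it holds for the next length, and after the last length it gives the lemma.

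Until then, some active vertex is a set-up vertex of length $\mu$.
By \eqref{eq:block}, no active vertex lies above a longer set-up vertex, and no $s^j(\mu-1)$ lies above one of length $\mu$.
POA therefore selects a set-up vertex $s^j(\mu)$ of length $\mu$, and cuts at $z=s^j(\mu)-\mu\one$.

Suppose this cut hits the owner $x'$ of $s^{j'}$, and take $i$ from Lemma~\ref{lem:start}(i).
Then $x'_i>z_i=-\mu\ge s^{j'}_i$, which forces $s^{j'}_i=-\mu$ and $x'=s^{j'}(\mu)$.
The $i$-th child of $x'$ is thus $s^{j'}(\mu-1)$.
For $l\ne i$, either $s^{j'}_l=x'_l>z_l$ or $s^{j'}_l>-\mu\ge z_l$, so no other child lies above $s^{j'}$.
The invariant is preserved, and progress is made because the selected vertex is itself hit.
\end{proof}

\begin{lemma}\label{lem:run}
POA terminates within $20n(R+S)$ iterations, and its vertex tree has depth at most $2n$.
If the lock is tree-like, the tree has at most $20n(R+S)$ nodes.
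\end{lemma}
\begin{proof}
We show by induction that, after the set-up, POA performs the relay steps in order.
Before a step of relay $j$, the active vertices are the following:
\begin{itemize}
\item the vertex $x$ of that step;
\item if $j<M$, the point $x'$ obtained from $s^{j+1}$ by writing those outputs of relay $j$ which are written in $x$;
\item the start points $s^{j'}$ with $j'\ge j+2$;
\item some \emph{hub vertices}, each of the form $s^0[Y]$.
\end{itemize}
By \eqref{eq:block}, none of these lies above a set-up vertex.
By Lemma~\ref{lem:setup}, each owns only generators belonging to its own start point.
Hence $x$ has the highest priority, and POA cuts at $z=x-\lambda\one$ with the prescribed $\lambda$.
By Lemma~\ref{lem:start}(iii), the cut misses $s^{j'}$ for $j'\ge j+2$.

Suppose the step has a target $i$.
Then $\lambda>7\sigma$, so the cut hits $x'$ as well as $x$, by Lemma~\ref{lem:start}(ii).
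The $l$-th child of either vertex survives exactly when $z_l$ is at least the $l$-th entry of its generator.
This holds for $l=i$.
It fails for non-data coordinates, where the vertex and its generator agree.
It fails for data coordinates written in $x$, where $z_l<-14\sigma$.
Any other data coordinate $l$ comes after $i$, so $z_l=-\lambda<-\omega_l$ and it fails again.
The effect of the cut is therefore to write $i$ in both $x$ and $x'$.

At a final step we have $x\le g^j+\one$ and $\lambda=2$, so no child of $x$ survives.
The cut misses $x'$ by Lemma~\ref{lem:start}(ii), and $x'$ is now the first vertex of relay $j+1$.

By Lemma~\ref{lem:cuts}(ii), a hub vertex $s^0[Y]$ is hit only at a trigger step, and then exactly when $C_j\subset Y$.
The only children which can lie above a generator are the points $s^0[Y\setminus\{i\}]$ with $i\in C_j$.
This completes the induction.

Once the list has been exhausted, no active $s^0[Y]$ has a member of the cover inside $Y$.
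But an active $s^0[Y]$ lies above a generator, so $Y$ contains an assignment from $U$, and hence a member of the cover.
No hub vertex therefore remains, and POA stops after relay $M$ without ever selecting one.

On the path to $s^0$, or to the last vertex of a relay, each non-spare coordinate is lowered at most once.
These paths contain at most $(M+1)n\le2n(R+8S)$ nodes, including all selected vertices.
Below $s^0$, each edge removes a literal.
This gives the iteration and depth bounds.

Finally, suppose the lock is tree-like.
For a node $X$ of the decision tree, let $Y(X)$ consist of the literals not contradicted by $X$.
We claim that every active hub vertex is $s^0[Y(X)]$ for a \emph{pending} node $X$, that is, one whose set has not yet been used although those of its ancestors have.
The set contributed by $X$ hits no other pending node, since distinct pending nodes contradict each other.
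Removing a literal of $X$ from $Y(X)$ leaves no full assignment, so only the two children of $X$ can replace it.
The set $C^\circ$ is that of the root, and hits nothing after its first use.
This proves the claim, so the hub adds at most $4S$ nodes.
\end{proof}

\subsection{The run of a parallel solver}
We now show that a solver can neither skip ahead in the chain of keys nor do without it.

\begin{proposition}\label{prop:reduction}
Suppose \eqref{eq:params} holds and there is a $(300n^2k,R)$-secure lock of size $S$ on $d$ variables.
Then there is a $(k,R)$-sequential family on which POA takes at most $20n(R+S)$ iterations, with a vertex tree of depth at most $2n$.
If the lock is tree-like, the tree has at most $20n(R+S)$ nodes.
\end{proposition}
\begin{proof}
The family consists of the problems constructed above, over all outcomes, rescaled to the unit cube.
In view of Lemma~\ref{lem:run}, only the lower bound remains.

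We compare $\G$ with
$$\G^+:=\big(\G^\circ\cup P(s^0[v])\big)+\delta\one.$$
The point $s^0[v]-\frac12\one$ lies in $\G^+_{1/2}\cap[a,b]$ and has value at least $1/2$.
Every solution for $\G^+$ therefore has positive value, whereas every solution for $\G$ has value zero.
No output is correct for both.

Translate all queries by $-\delta\one$.
Both feasible sets are then unions of the cells determined by the comparisons $x_i>c$, for integers $c\in[-200n,0]$.
A segment meets at most $300n^2$ cells, and one membership test in each determines the answer to a projection query.
We may thus assume that the solver makes $k'$ membership queries per round and no others.

Let $\G^{(t)}$ be defined like $\G^\circ$, but without the apexes of type (Z4) belonging to relays $j>t$.
The \emph{mock run} executes the solver for up to $R$ rounds, answering round $t$ according to $\G^{(t)}$.
Since $C_j=C^\circ$ for odd $j\le R$, the set $\G^{(t)}$ is determined by $\K$ and $\kappa_1,\dots,\kappa_{t+1}$.
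The queries of round $t$ are therefore independent of every $\kappa_j$ with $j>t$.
We bound the probabilities of two events in this run.

The first is that a query $x$ of some round $t$ lies in $\G^{(t)}\setminus\G^\circ$.
Then $x$ lies in the (Z4) cone of a step of some relay $j>t$, with target $i$ and template $\bar x$, say.
The set
$$Y:=\{l\in K_{(j-1)\bmod2}:\ x_l>\bar x_l+1-\omega_i\}$$
contains $\kappa_j$.
It must equal $\kappa_j$, as otherwise $x$ would lie in a cone of type (Z3).
For a given query and step, $Y$ is independent of $\kappa_j$, so equality has probability at most $\binom{2\ell}{\ell}^{-1}\le2^{-\ell}$.
The first event thus has probability at most $k'RMn\,2^{-\ell}\le1/12$.

For a query $x$, let $X(x)$ be the set of literals $i$ with $x_i>o_i-1$.
The second event is that some query has $X(x)\in\K$ and $X(x)\subset v$.
Now $x$ lies in the (Z5) cone with set $X$ exactly when $x>\bar x-(\omega_*-1)\one$ and $X\subset X(x)$.
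Since $\K$ is closed under supersets, each mock answer can be computed from the keys and the single query ``is $X(x)\in\K$?''.
By security, the second event has probability at most $1/12$.

If $x\in P(s^0[v])\setminus\G^\circ$, then $X(x)\subset v$.
By Lemma~\ref{lem:cuts}(ii), such a point also lies in a cone of type (Z5), so $X(x)\in\K$.
Outside the two events, the mock answers are therefore correct for both $\G$ and $\G^+$.
A solver which then stops within $R$ rounds errs on at least one of the two problems.
Its probability of stopping within $R$ rounds on the random set $\G$ is consequently at most $\frac16+\frac13+\frac13=\frac56$, and the same bound holds for some fixed outcome.
\end{proof}

Every feasible point of these problems is optimal, so the lower bound concerns only the certification of optimality.
Nor is it tied to balanced projections.
For $\delta=0$ and $\rho\in(0,1)$, the substitution $x_i\mapsto\rho^{-x_i/(200n)}$ maps our cube to $[\rho,1]^n$ and diagonal lines to rays from the origin.
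It preserves the order, so it carries the run above to a run of the classical algorithm with its anchor fixed at the origin.
The lower bound carries over too, with the solver's relaxation scaled by a constant depending on $\rho$.

\section{Lower bounds}\label{sec:lower}
It remains to construct secure locks.
In each of them, $\K$ contains all sufficiently large sets of a certain kind.
These sets cover too few assignments to be useful, but they prevent the short cover from being found by shrinking a large query.
We continue to write $k'=300n^2k$.

\subsection{Polynomial batches}
The first lock hides a small set of variables.
It yields our main result.

\begin{theorem}\label{thm:poly}
For every positive integer $c$ there is $\eta>0$ such that the following holds for all large $n$, with $R=2^{\lfloor\eta n\rfloor}$ and $N=40nR$.
There is an $(N^c,R)$-sequential family on which the vertex tree of POA has at most $N$ nodes and depth at most $2n$.
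\end{theorem}
\begin{proof}
Let $d=\lfloor n/4\rfloor$, $r=\lfloor\eta n\rfloor$, $w=(c+2)r$, $k=N^c$ and $S=R$.
Choose $\eta$ so small that $w/d\le2^{-(c+2)}$ and \eqref{eq:params} hold for large $n$.
Let $J$ be a uniformly random set of $r$ variables, and let $v$ be an independent uniform assignment.
A set belongs to $\K$ if it is inconsistent, has at least $w$ literals, or assigns every variable of $J$.
The complete decision tree on $J$ shows that this is a tree-like lock of size $S$.

Run a deterministic algorithm against the fixed family obtained by omitting the third condition.
Its queries are then fixed.
A query is answered wrongly only if it assigns fewer than $w$ variables and these include $J$, which has probability at most $(w/d)^r\le2^{-w}$.
A query answered positively is contained in $v$ with probability at most $2^{-w}$.
The algorithm therefore succeeds against $\K$ with probability at most $2k'R\,2^{-w}=n^{O(1)}2^{-r}$, which is below $1/12$ for large $n$.
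Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\subsection{Counting projections only}
In some applications the objective is explicit and the projections dominate the cost \cite{learned}.
The relevant measure of sequential work is then the number of iterations.
As the lock need not be tree-like, much larger batches can be defeated.
The construction uses the square-root scaling familiar from set disjointness \cite{bfs}.

\begin{theorem}\label{thm:iter}
For all large $n$ and every integer $R$ with $n\le R\le2^{\sqrt n/8}$, there is a $(\lfloor2^{\sqrt n/4}\rfloor,R)$-sequential family on which POA takes at most $40nR$ iterations.
\end{theorem}
\begin{proof}
Let $k=\lfloor2^{\sqrt n/4}\rfloor$, $w=\lfloor\sqrt n/2\rfloor-1$ and $d=w(w+1)$.
Let $U$ consist of the assignments with exactly $w$ ones, and let $v$ be uniform in $U$.
Independently, partition the variables uniformly at random into $w+1$ blocks of size $w$.
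Call a set of literals \emph{heavy} if it assigns $0$ to at least $d/2$ variables.
A set belongs to $\K$ if it is inconsistent, is heavy, or assigns $0$ to a whole block.
Every assignment in $U$ vanishes on some block, so the lock has size $w+1\le R$.

As before, run an algorithm with the third condition omitted.
A set which is not heavy assigns $0$ to a given block with probability at most $2^{-w}$, and a heavy set is contained in $v$ with probability at most $2^{-w}$.
The success probability is thus at most $k'R(w+2)2^{-w}=o(1)$, and Proposition~\ref{prop:reduction} applies.
\end{proof}

\subsection{Subexponential batches}
We next combine very large batches with a vertex tree of polynomial size.
The lock of Theorem~\ref{thm:poly} is of no use here, since one batch could try every choice of $J$.
Instead we use a tree which can be discovered, but only in a prescribed order.
It is built by a recursion resembling the rank of a decision tree \cite{eh}.

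Fix reals $\alpha>1$ and $B\ge2$, and positive integers $r$ and $w\le d$.
Put
$$Q:=(B^{\alpha-1}/2)^{1/\alpha},\qquad L:=1+\lceil rB\log B\rceil,$$
and assume that
\begin{equation}\label{eq:sparse}
Lw^2/d\le B^{1-\alpha}.
\end{equation}
Define times by $e_0:=0$, $\tau_i:=1+\lfloor e_{i-1}/B\rfloor$ and $e_i:=e_{i-1}+\tau_i$.
Since $e_1=1$ and $e_i\ge(1+1/B)e_{i-1}$, we have $e_L\ge B^r$.

A \emph{schedule} is a random collection of sets of literals, each with a \emph{release time}.
The schedule of rank $0$ consists of the empty set, released at time $1$.
A schedule of rank $q\ge1$ is built from $L$ schedules of rank $q-1$ and $L$ \emph{gates}, all independent.
Each gate is a sequence of $w$ independent uniformly random variables.
Let $Z_i$ be the set of literals assigning $0$ to all variables in the first $i$ gates.
For each set $X$ released at time $u$ in the $i$-th subschedule, the new schedule releases the following at time $e_{i-1}+u$:
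\begin{itemize}
\item the set $Z_{i-1}\cup X$, if $u<\tau_i$;
\item the sets $Z_{i-1}\cup\{y=1\}\cup X$ for all variables $y$ in gate $i$, if $u\ge\tau_i$.
\end{itemize}
It also releases $Z_L$ at time $e_L+1$.
Omitting the literal $y=1$ from the early sets keeps gate $i$ secret for $\tau_i$ rounds.
The price is that those sets cover more assignments, which the following lemma controls.

\begin{lemma}\label{lem:mass}
Fix an assignment with $w$ ones.
Let $m_q(t)$ be the probability that it contains a set released by time $t$ in a schedule of rank $q\le r$.
Then $m_q(t)\le(t/Q^q)^\alpha$ for every integer $t\ge0$.
\end{lemma}
\begin{proof}
The case $q=0$ is clear.
For $q\ge1$, we may assume that $t<Q^q$.
Since $Q^q\le B^r\le e_L$, the set $Z_L$ has not been released.
For each $i$ with $e_{i-1}<t$, put $u_i:=\min(\tau_i-1,\,t-e_{i-1})$.
Then $u_i\le t/B$ and $\sum_iu_i\le t$, so $\sum_iu_i^\alpha\le B^{1-\alpha}t^\alpha$.
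Gate $i$ contains a variable with value $1$ with probability at most $w^2/d$, independently of the $i$-th subschedule.
Treating the two kinds of released set separately gives
$$m_q(t)\le\sum\nolimits_i m_{q-1}(u_i)+\frac{Lw^2}{d}\,m_{q-1}(t)\le2B^{1-\alpha}\Big(\frac{t}{Q^{q-1}}\Big)^\alpha=\Big(\frac t{Q^q}\Big)^\alpha,$$
by induction and \eqref{eq:sparse}.
\end{proof}

Let $\K$ consist of the sets which are inconsistent, are heavy, or contain a member of a schedule of rank $r$.
Let $v$ be an independent uniformly random assignment with $w$ ones, and let $U$ contain all assignments.

\begin{lemma}\label{lem:timed}
This is a tree-like lock of size $S=(wL+1)^r$.
It is $(k',R)$-secure whenever $R\le Q^r/24$ and $k'R(S+1)2^{-w}\le1/24$.
\end{lemma}
\begin{proof}
Consider the decision tree which reads the gates in order, skipping variables it has already read.
At the first variable with value $1$, it passes to the subschedule of that gate; if there is none, it stops.
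By induction on the rank, it has at most $(wL+1)^r$ leaves, and each contains a member of the schedule.

Say that gate $i$ \emph{opens} at time $e_i$, and that the gates inside the $i$-th subschedule open $e_{i-1}$ later than they do in that subschedule.
There are at most $S$ gates in all, and the opening and release times are not random.
We use two facts, both proved by induction on the rank.
First, the sets released by time $t$ are determined by the gates open by time $t$.
Indeed, gate $i$ is used only by sets with $u\ge\tau_i$, by sets from later subschedules, and by $Z_L$.
Second, a set released at time $t\ge2$ assigns $0$ to the whole of some gate which opens at time $t-1$.
For $u\ge2$ this gate is inherited from the subschedule, for $u=1$ it is gate $i-1$, and for $Z_L$ it is gate $L$.

Run an algorithm, answering round $t$ as though the schedule contained only the sets released by time $t$.
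Its queries are independent of $v$.
By the first fact, those of round $t$ are also independent of the gates opening at time $t$ or later.
By the second fact, a wrong answer in round $t$ requires a query which is not heavy and assigns $0$ to the whole of such a gate.
Some answer is therefore wrong with probability at most $k'RS\,2^{-w}$.

If all answers are right, success requires that $v$ contain either a heavy query or a set released by time $R$.
These events have probabilities at most $k'R\,2^{-w}$ and $m_r(R)\le1/24$, respectively.
The three bounds sum to at most $1/12$.
\end{proof}

\begin{theorem}\label{thm:subexp}
Let $0<\gamma<1/2$, $c>0$ and
$$0<\theta<\frac{\sqrt{1-\gamma}-\sqrt\gamma}{\sqrt{1-\gamma}+\sqrt\gamma}.$$
There is a constant $C$ such that, for all large $n$, there are an integer $N\in[n^c,n^C]$ and a $(\lfloor2^{n^\gamma}\rfloor,N^\theta)$-sequential family on which the vertex tree of POA has at most $N$ nodes and depth at most $2n$.
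\end{theorem}
\begin{proof}
Take $\alpha=1+\sqrt{(1-\gamma)/\gamma}$, a constant $\beta\in(0,(1-2\gamma)/\alpha)$, and a constant rank $r$.
Put
$$d=\lfloor n/4\rfloor,\quad k=\lfloor2^{n^\gamma}\rfloor,\quad w=\lceil2n^\gamma\rceil,\quad B=n^\beta,\quad R=\lfloor Q^r/24\rfloor.$$
Then $B^{\alpha-1}Lw^2/d=n^{\alpha\beta+2\gamma-1+o(1)}\to0$, so \eqref{eq:sparse} holds for large $n$.
Since $R$ and $S$ are polynomial in $n$, so do \eqref{eq:params} and the conditions of Lemma~\ref{lem:timed}.
Proposition~\ref{prop:reduction} gives a $(k,R)$-sequential family with at most $N:=20n(R+S)$ nodes, where
$$R=n^{r\beta(1-1/\alpha)+o(1)},\qquad N=n^{1+r(\beta+\gamma)+o(1)}.$$
As $r\to\infty$ and $\beta\to(1-2\gamma)/\alpha$, the ratio of these exponents tends to
$$\Big(1-\frac1\alpha\Big)\frac{1-2\gamma}{1-2\gamma+\alpha\gamma}=\frac{\sqrt{1-\gamma}-\sqrt\gamma}{\sqrt{1-\gamma}+\sqrt\gamma}.$$
Suitable constants $r$ and $\beta$ therefore give $R\ge N^\theta$ and $N\ge n^c$.
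\end{proof}

\section{Upper bounds}\label{sec:upper}
We now show that certification does parallelise when the batches are somewhat larger than $2^{\sqrt n}$, or when the dimension is fixed.
The method repeatedly samples from the region which remains to be excluded, in the manner of Clarkson \cite{clarkson}.
Its fixed-dimensional version uses dyadic boxes, as in \cite{tetris}.

Let $m\ge2$ be a power of two, and let $\Gamma:=\{0,\frac1{m-1},\dots,1\}^n$.
An \emph{upper orthant} is a set $\{y\in\Gamma:y\ge z\}$, and a \emph{lower orthant} is a set $\{y\in\Gamma:y\le z\}$.
Suppose that some grid points are each assigned to one of $C$ orthants containing them.
A point $q$ \emph{settles} such a point $y$ if $q$ lies in the orthant assigned to $y$, with $q\le y$ for an upper orthant and $q\ge y$ for a lower one.

\begin{lemma}\label{lem:sample}
Let $s=\lceil\sqrt n\rceil$.
Given only $C$ and a distribution $\nu$ on $\Gamma$, one can draw a set of at most
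$$\min\big\{2(8Cs)^s(nm)^{8s},\ 8C(1+\log m)^{2n}\big\}$$
grid points such that the assigned points which they fail to settle have expected $\nu$-measure at most $1/4$.
\end{lemma}
\begin{proof}
For the first bound, draw $8Cs$ samples from $\nu$.
Take the componentwise minimum and maximum of every $s$ of them, together with all grid points differing from one of these in at most $8s$ coordinates.
Let $y$ be a further sample.
Among all $8Cs+1$ samples, at most $Cs$ are assigned to orthants which receive $s$ samples or fewer.
By symmetry, $y$ is one of these with probability at most $1/8$.

Otherwise, if $y$ is assigned, condition on the orthants of all samples and take the first $s$ which share the orthant of $y$.
Suppose it is an upper orthant, the other case being symmetric.
These samples and $y$ are independent and identically distributed.
In each coordinate, $y$ is therefore strictly the smallest with probability at most $1/(s+1)$.
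By Markov's inequality, this happens in more than $8s$ coordinates with probability at most $1/8$.
Apart from this event, the minimum of $y$ and the $s$ samples is among the chosen points, and it settles $y$.

For the second bound, partition each orthant into at most $(1+\log m)^n$ products of dyadic intervals of grid indices.
Classify the assigned points by their orthant and their box in it.
Draw $4C(1+\log m)^n$ samples, and take the two extreme corners of each of the $(1+\log m)^n$ dyadic boxes containing each sample.
By symmetry, a further sample is alone in its class with probability at most $1/4$.
Otherwise, one of the corners of its box settles it.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1/2$ and $N\ge1$.
There is a randomised algorithm, depending only on $n$, $\delta$ and $N$, which uses $O(n\log(1/\delta))$ rounds of at most
$$\min\big\{(nN/\delta)^{O(\sqrt n)},\ O(n^2N)\log^{2n+1}(8/\delta)\big\}$$
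queries, and returns an upper bound for $f$ on $\F_{2\delta}$ for every problem on $[0,1]^n$.
If POA with tolerances $(\epsilon,\delta)$ terminates with at most $N$ nodes and incumbent value $\hat f$, then the returned bound is at most $\hat f+\epsilon$ with probability at least $7/8$.
If $f$ and $\Hc$ are known to the algorithm, it suffices that POA takes at most $N$ iterations.
\end{theorem}
\begin{proof}
Let $m$ be the least power of two with $m-1\ge1/\delta$, so that $m\le4/\delta$.
Let $\tilde f$ equal $f$ on $\Hc$ and $-\infty$ elsewhere.
At each grid point it examines, the algorithm evaluates $\tilde f$ and tests membership in $\G_\delta$.
For $y\in\Gamma$, put $u(y)=-\infty$ if some examined $q\le y$ lies outside $\G_\delta$.
Otherwise, let $u(y)$ be the least value of $\tilde f$ at an examined $q\ge y$, or $+\infty$ if there is none.
The output is $\max_yu(y)$.
This is always a valid bound: any $x\in\F_{2\delta}$ rounds up to a grid point $y\in\G_\delta\cap\Hc$, and then $u(y)\ge f(x)$.

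In each round, sort $\Gamma$ by decreasing $u$.
For every $j=0,\dots,n\log m$, apply Lemma~\ref{lem:sample} with $C=3nN$ to the uniform distribution on the first $2^j$ points, and examine all the resulting points.
This gives the stated batch size.

Now suppose that POA terminates as stated.
A point of the cube leaves its outer approximation only by lying in the cone of a cut which is disjoint from $\G_\delta$, or below a discarded point $q$ with $\tilde f(q)\le\hat f+\epsilon$.
There are at most $N$ cuts and $nN+1$ such points $q$.
They cover $\Gamma$ by at most $C$ orthants, and we assign each grid point to one of these.
If an examined point settles $y$, then $u(y)\le\hat f+\epsilon$.

The set $E:=\{y:u(y)>\hat f+\epsilon\}$ is an initial segment of the sorted grid.
If it is non-empty, choose $j$ with $|E|\le2^j\le2|E|$.
By Lemma~\ref{lem:sample}, the expected size of $E$ after the round is at most $2^j/4\le|E|/2$.
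After $n\log m+3$ rounds, $E$ is therefore empty with probability at least $7/8$.

If $f$ and $\Hc$ are known, we start from $u=\tilde f$.
Only the orthants of the cuts are then needed, and there is at most one per iteration.
\end{proof}

Take $\delta=1/(800n)$, so that $2\delta$ is the relaxation granted to solvers in our lower bounds.
For polynomial $N$, Theorem~\ref{thm:upper} certifies POA's bound in $O(n\log n)$ rounds of $2^{O(\sqrt n\log n)}$ queries.
By Theorems~\ref{thm:iter} and~\ref{thm:subexp}, no fixed polynomial number of rounds suffices with batches of size $2^{n^\gamma}$ for $\gamma<1/2$.
The threshold exponent for certification is thus exactly $1/2$, under either measure of sequential work.

For fixed $n$, dividing each round into batches of size $k$ gives $O\big((1+N/k)\log^{2n+2}(1/\delta)\big)$ rounds.
This is a linear speed-up, up to the polylogarithmic factor, for every $k\le N$.

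\section{Conclusions}
The vertex tree of POA resembles a branch-and-bound tree, but it does not share its parallelism.
A cut made in one branch can change the next projection in another, and this dependence can run through an exponentially long computation in a tree of linear depth.
In the worst case, no black-box method with polynomially many processors removes it.
For certification, the obstacle disappears in fixed dimension, and for polynomial-size runs it disappears at batch size $2^{n^{1/2+o(1)}}$.

Our hard problems are artificial and high-dimensional, so they do not conflict with the gains observed in dimensions four to six in \cite{rashwan}.
They show that a guarantee of such gains in high dimension must use more than monotonicity.

Some questions remain.
We do not know whether the exponent in Theorem~\ref{thm:subexp} is optimal for $0<\gamma<1/2$.
Theorem~\ref{thm:upper} counts only queries, and it matches POA's final bound without guaranteeing an equally good incumbent.
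It would be useful to have a version which is also efficient in time and memory, and to identify natural high-dimensional classes on which batching is provably effective.

\end{document}
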